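# The minimal criterion penalty for tuning the adaptive group bridge with clustered competing risks data

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive group bridge has the oracle property in the marginal Fine-Gray model, for a suitable deterministic tuning sequence, when the numbers of variables and clusters satisfy $d^4/m\to0$. We determine how far this extends to tuning by a criterion that adds $\kappa$ per selected variable to the negative log pseudo-likelihood. We assume $d\to\infty$, bounded covariates and cluster sizes, well-conditioned information and score covariance matrices, and fixed non-zero coefficients. We use global minimizers and an unpenalized initial estimator. The critical value is
$$\kappa=\frac{4(1-\gamma)}{(2-\gamma)^2}\,D\log d,$$
where $\gamma$ is the bridge exponent and $D$ is the design effect. A fixed factor above it, the oracle property holds for all such designs, even with overlapping groups. A fixed factor below it, independent noise variables destroy selection consistency, and we find the exact exponent of the number of false selections. The constant is strictly smaller than the one needed for all-subsets selection. For $\gamma=1/2$, generalized cross validation based on model size has critical dimension $m^{9p/(4D)}$, where $p$ is the proportion of subjects observed to fail from the cause of interest.

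**Keywords** Adaptive penalty; clustered data; competing risks data; group bridge; minimal penalty

## 1 Introduction

Studies with competing risks often enroll patients at many centers and record variables that come in groups. The Fine-Gray model (Fine and Gray, 1999) and its marginal version (Zhou et al, 2012) relate such variables to the cumulative incidence of one cause. Building on the group bridge (Huang et al, 2009, 2014), Ahn et al (2018) introduced the adaptive group bridge for this setting. They proved selection consistency between and within groups when $d^4/m\to0$. Their theorem concerns a deterministic tuning sequence, while for applications they suggest generalized cross validation (GCV).

Data-driven tuning has been studied extensively. Wang et al (2007) showed that GCV overfits in linear regression. Li et al (2018) found that it is nevertheless consistent in the Cox model, because the average negative log partial likelihood grows logarithmically. Fan and Tang (2013) and Ni and Cai (2018) gave sufficient conditions for information criteria with a diverging number of parameters.

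For searches over all subsets, the benchmark is the risk inflation penalty of Foster and George (1994), which is $\log d$ per variable on the log-likelihood scale. See also Birgé and Massart (2007) on minimal penalties, and Zhang et al (2026) on correlated designs and groups. Bounds that compare all subsets apply to any regularization path, but they ignore the shrinkage along it. To our knowledge, the exact penalty needed along a bridge path with correlated variables has not been determined.

We determine it for global minimizers, under the assumptions listed in the abstract. The benchmark is multiplied by the design effect and by
$$\alpha_\gamma=\frac{4(1-\gamma)}{(2-\gamma)^2}<1 .$$
The lower bound shows that the theorem of Ahn et al (2018) cannot be carried over to GCV or BIC tuning under $d^4/m\to0$ alone. The matching upper bound is the harder part, since it must exclude every design in which the path picks up large chance associations without shrinking them.

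Section 2 states the two bounds. Section 3 applies them to GCV and BIC, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2 Methods

### 2.1 Notations

There are $m$ independent clusters of sizes $n_i\le n_0$, and $n=\sum_i n_i$. Member $j$ of cluster $i$ has failure time $T_{ij}$, cause $\epsilon_{ij}\in\{1,2\}$, censoring time $C_{ij}$ and covariates $Z_{ij}\in\mathbb R^d$, where $d=d_m$. Follow-up ends at $\tau$. Put $X_{ij}=T_{ij}\wedge C_{ij}$ and $\Delta_{ij}=I(T_{ij}\le C_{ij}\wedge\tau,\ \epsilon_{ij}=1)$. The model is
$$P(T_{ij}\le t,\epsilon_{ij}=1\mid Z_{ij})=1-\exp\{-\Lambda_{10}(t)e^{\beta_0^TZ_{ij}}\}.$$
Let $N_{ij}(t)=I(T_{ij}\le t,\epsilon_{ij}=1)$ and $Y_{ij}(t)=1-N_{ij}(t-)$. Let $\hat G$ be the Kaplan-Meier estimator of the censoring survival function $G$, and put $\hat w_{ij}(t)=I(C_{ij}\ge T_{ij}\wedge t)\hat G(t)/\hat G(X_{ij}\wedge t)$. The negative log pseudo-likelihood is
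$$l(\beta)=\sum_{i,j}\Delta_{ij}\Big[\log\sum_{i',j'}\hat w_{i'j'}(X_{ij})Y_{i'j'}(X_{ij})e^{\beta^TZ_{i'j'}}-\beta^TZ_{ij}\Big].$$
Let $\tilde\beta$ minimize $l$. For groups $A_1,\dots,A_K$, which may overlap, and fixed $0<\gamma<1$ and $\nu>0$, define
$$\mathcal L_\lambda(\beta)=l(\beta)+\lambda\Pi(\beta),\qquad \Pi(\beta)=\sum_{k=1}^Kc_k\Big(\sum_{j\in A_k}\frac{|\beta_j|}{|\tilde\beta_j|^\nu}\Big)^\gamma .$$
A coordinate with $\tilde\beta_j=0$ is held at zero. The *path* is the set of all global minimizers of $\mathcal L_\lambda$ for $\lambda\ge0$.

Let $B_1$ and $B_2$ index the non-zero and zero coordinates of $\beta_0$. We write $|\beta|$ for the Euclidean norm, $|\beta|_0$ for the number of non-zero coordinates, and $V(\beta)=|\beta_{B_2}|_0$ for the number of false selections. The oracle estimator $\hat\beta^o$ minimizes $l$ subject to $\beta_{B_2}=0$.

Let $\Omega$ and $\Gamma$ be the information matrix and score covariance per cluster, defined in the Appendix and partitioned according to $(B_1,B_2)$. Put
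$$J=(-\Omega_{21}\Omega_{11}^{-1},\,I),\qquad \Sigma=J\Omega J^T,\qquad \Psi=J\Gamma J^T .$$
The *design effect* $D_m$ is the largest eigenvalue of $\Sigma^{-1}\Psi$.

### 2.2 Tuning by an information criterion

Let $\hat\beta$ be any point of the path that minimizes, up to $o_p(1)$,
$$\mathrm{IC}(\beta)=l(\beta)+\kappa_m|\beta|_0 .\tag{1}$$
The penalty $\kappa_m=O_p(\log m)$ may depend on the data. We say that $\hat\beta$ has the *oracle property* if its support is $B_1$ with probability tending to one and $\sqrt m\,|\hat\beta-\hat\beta^o|\to_p0$. It then has the same limit distribution as $\hat\beta^o$.

Conditions (A1)–(A4) in the Appendix require independent censoring, bounded covariates, fixed non-zero coefficients, well-conditioned $\Omega$ and $\Gamma$, and $d\to\infty$ with $d^4/m\to0$. They also bound the weights of the non-zero groups and provide a reference sequence $\lambda_m$ of the kind used by Ahn et al (2018).

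The main step limits what false selections can gain along the path.

**Proposition 1** *Assume (A1)–(A4) and fix $\varepsilon>0$. With probability tending to one, for all $0\le\lambda\le\lambda_m$, every global minimizer $\beta$ of $\mathcal L_\lambda$ with $V=V(\beta)\ge1$ satisfies*
$$l(\beta_0)-l(\beta)\le V\{\alpha_\gamma D_m\log(d/V)+\varepsilon\log d\}.$$

**Theorem 1** *Assume (A1)–(A4), and suppose that $P(\kappa_m\ge\alpha D_m\log d)\to1$ for a constant $\alpha>0$.*

1. *If $\alpha>\alpha_\gamma$, then $\hat\beta$ has the oracle property.*
2. *For every $\varepsilon>0$, with probability tending to one, $\hat\beta$ selects all of $B_1$ and $V(\hat\beta)\le d^{1-\alpha/\alpha_\gamma+\varepsilon}$.*

**Remark 1** The scalar bridge estimator jumps from zero to the fraction
$$a=2(1-\gamma)/(2-\gamma)$$
of the unpenalized estimate (see Knight and Fu, 2000, for this thresholding rule). At the jump it realizes the fraction $a(2-a)=\alpha_\gamma$ of the available gain. Proposition 1 says that correlation and grouping do not allow the path to exceed this fraction of the all-subsets bound. Its proof, and that of part 1 of Theorem 1, also apply to $\gamma=1$, where $\alpha_\gamma=0$. Thus every $\alpha>0$ suffices for the adaptive lasso under the same conditions.

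### 2.3 The lower bound

Start from any fixed model satisfying (A1) and (A2), with fixed groups and weights, in which all coefficients are non-zero. Add independent uniform $\pm1$ covariates that are independent of everything else. They are drawn either once per member or once per cluster. A fixed number of them may be put in the existing groups. The rest form disjoint new groups with a fixed size $g$ and a common fixed weight. We call this a *noise model*.

Let $\omega=E\sum_j\Delta_{1j}$, and let $\tilde M_{ij}=\int_0^\tau w_{ij}\,dM_{ij}$ be the weighted residual, in the notation of the Appendix. The functions $e$ and $q$ defined there vanish in the noise coordinates. Hence
$$\Omega=\mathrm{diag}(\Omega_{11},\omega I),\qquad\Gamma=\mathrm{diag}(\Gamma_{11},D\omega I),\qquad D_m=D,$$
where $D=E\sum_j\tilde M_{1j}^2/\omega$ for member-level noise and $D=E(\sum_j\tilde M_{1j})^2/\omega$ for cluster-level noise. Condition (A2) for the enlarged model amounts to $D>0$.

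**Theorem 2** *In a noise model satisfying (A1)–(A4), suppose that $\kappa_m/(D\log d)\to_p\alpha\in(0,\alpha_\gamma)$. Then*
$$V(\hat\beta)=d^{1-\alpha/\alpha_\gamma+o_p(1)},\qquad m|\hat\beta-\beta_0|^2=d^{1-\alpha/\alpha_\gamma+o_p(1)} .$$
*In particular, group selection consistency, individual selection consistency and $\sqrt m$-consistency all fail.*

Thus neither the constant nor the exponent in Theorem 1 can be improved.

**Remark 2** By Lemma 1 below, the best single noise variable lowers $l$ by $\{D+o_p(1)\}\log d$. If $\kappa_m/(D\log d)$ converges to a number in $(\alpha_\gamma,1)$, minimizing (1) over all submodels is therefore inconsistent, while minimizing it over the path is consistent.

## 3 GCV and BIC

BIC corresponds to $\kappa_m=\frac12\log n$. We consider GCV with model size as the degrees of freedom:
$$\mathrm{GCV}(\beta)=\frac{l(\beta)}{n(1-|\beta|_0/n)^2}.$$
Let $p_m=E\sum_j\Delta_{1j}/En_1$. The logarithmic growth found by Li et al (2018) turns GCV into (1) with $\kappa_m=2p_m\log m+O_p(1)$.

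**Corollary 1** *Assume (A1)–(A4), $d=m^{\vartheta+o(1)}$, $p_m\to p>0$ and $D_m\to D$. Put $\vartheta_c=2p/(\alpha_\gamma D)$ for GCV and $\vartheta_c=1/(2\alpha_\gamma D)$ for BIC. If $\vartheta<\vartheta_c$, the tuned estimator has the oracle property. If $\vartheta>\vartheta_c$, it makes $m^{\vartheta-\vartheta_c+o_p(1)}$ false selections in every noise model.*

**Corollary 2** *Let $\gamma=1/2$ and $\nu\ge1/3$. Consider all models satisfying (A1)–(A4) with cluster sizes at most $n_0$ and $p_m\to p\in(0,1)$.*

1. *GCV gives the oracle property in all of them if $p>n_0/9$, and fails in some if $p<n_0/9$.*
2. *BIC gives the oracle property in all of them if $n_0\le2$, and fails in some if $n_0\ge3$.*

Since $p$ can be arbitrarily small, no condition $d=O(m^\vartheta)$ with $\vartheta>0$ makes GCV consistent in all models, even for independent data. As an illustration of scale, the outcome in the bone marrow transplant data of Ahn et al (2018) had $p=0.21$. With $\gamma=1/2$, the critical exponent is then about $0.47/D$, which is below $1/4$ once $D>1.89$.

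## 4 Conclusion

Under (A1)–(A4), the minimal penalty per variable for tuning the adaptive group bridge is $\alpha_\gamma D_m\log d$ to first order. We show in the Appendix that $D_m\le n_0$, so the explicit choice $\kappa_m=n_0\log d$ always gives the oracle property under these conditions.

We have not settled the boundary case $\alpha=\alpha_\gamma$. The results also do not cover local minimizers returned by an iterative algorithm, a group bridge initial estimator, or GCV with degrees of freedom defined by a trace.

## Appendix

### A.1 Conditions

For a member-level quantity $f$, write $\mathbb Ef=E\sum_jf_{1j}$ and $\mathbb E_mf=m^{-1}\sum_{i,j}f_{ij}$. Let $w$ be $\hat w$ with $G$ in place of $\hat G$, and let $\Lambda^c=-\log G$. Define
$$M(t)=N(t)-\int_0^tYe^{\beta_0^TZ}d\Lambda_{10},\qquad M^c(t)=I(X\le t,C<T)-\int_0^tI(X\ge x)\,d\Lambda^c(x),$$
$$s^{(r)}=\mathbb E\,wYZ^{\otimes r}e^{\beta_0^TZ},\qquad e=s^{(1)}/s^{(0)},\qquad\pi(t)=\mathbb EI(X\ge t),$$
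$$q(x)=-\mathbb E\Big[I(X<x)\int_x^\tau(Z-e)w\,dM\Big],\qquad\Omega=\int_0^\tau(s^{(2)}-s^{(0)}ee^T)\,d\Lambda_{10},$$
$$U_i=\sum_j\Big[\int_0^\tau(Z_{ij}-e)w_{ij}\,dM_{ij}+\int_0^\tau\frac q\pi\,dM_{ij}^c\Big],\qquad\Gamma=\mathrm{Var}(U_1).$$
The law of a cluster may depend on $m$. All bounds below are uniform in $m$.

**(A1)** Clusters are independent and identically distributed, with $1\le n_i\le n_0$. Given $n_i$, each member follows the marginal model, and $C_{ij}$ is independent of $(T_{ij},\epsilon_{ij},Z_{ij})$ with survival function $G$. Failure and censoring times have no atoms in $[0,\tau]$. Both $P(T_{ij}>\tau\mid n_i)$ and $G(\tau)$ are bounded away from zero. The covariates are time-independent with bounded coordinates.

**(A2)** The set $B_1\ne\emptyset$ and its coefficients are fixed. The eigenvalues of $\Omega$ and $\Gamma$ are bounded away from zero and infinity.

**(A3)** $d\to\infty$ and $d^4/m\to0$.

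**(A4)** The groups cover $\{1,\dots,d\}$, $c_k\ge1$, and $\sum_{k:A_k\cap B_1\ne\emptyset}c_k=O(1)$. There is a sequence $\lambda_m=o(\sqrt m)$ with $\lambda_m/(m^\iota d^{1-\iota})\to\infty$ for both $\iota=(1-\nu)/2$ and $\iota=\gamma(1-\nu)/2$.

The rates in (A4) are those of Condition (C7) in Ahn et al (2018). By (A3), such a sequence exists whenever $\nu\ge1/3$.

Throughout, $L=\log d$ and $\theta=\sqrt m(\beta-\beta_0)$. Positive constants $c,C$ may change between occurrences, and "w.h.p." means with probability tending to one.

### A.2 Local expansion and deterministic tuning

**Lemma 1** *On an extension of the probability space there is $\xi\sim N(0,\Gamma)$ such that, w.h.p., for all $|\theta|\le m^{1/6}$,*
$$\|m^{-1}\nabla^2l(\beta)-\Omega\|\le m^{-1/5},\qquad|m^{-1/2}\nabla l(\beta)+\xi-\Omega\theta|\le m^{-1/40}.$$

*Proof.* The function $l$ is invariant under increasing changes of time. After the change $t\mapsto t+\mathbb EI(X\le t)$, we may assume that $\mathbb EI(X\le t)$ is Lipschitz.

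Call a process $\hat F$ *regular* if, with probability $1-O(m^{-2})$, its total variation is at most $C$ and
$$\sup_t\Big|\hat F-F-m^{-1}\sum_i\varphi_i\Big|\le Cm^{-2/3}\log m .$$
Here $F$ is deterministic, bounded and Lipschitz. The $\varphi_i$ are centered, identically distributed functions of the respective clusters, bounded in supremum and total variation. Their expected variation on any interval is at most $C$ times its length.

Split $\varphi_i$ into monotone parts and apply Bernstein's inequality on a grid of mesh $1/m$. With probability $1-O(m^{-2})$, this gives $\sup|\hat F-F|\le C(\log m/m)^{1/2}$. It also bounds the oscillation of $\hat F-F$ on intervals of length $m^{-1/3}$ by $Cm^{-2/3}\log m$.

By Taylor expansion, regularity is preserved by sums, products, exponentials, and reciprocals of processes bounded away from zero. It is also preserved by forming $\int_0^t\hat F_1\,d\hat F_2$. The linear terms are handled by integration by parts. In the remaining term $\int(\hat F_1-F_1)\,d(\hat F_2-F_2)$, replace the integrand by a step function of mesh $m^{-1/3}$. The replacement costs $Cm^{-2/3}\log m$, and the resulting sum is at most $Cm^{1/3}\log m/m$.

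For bounded $f$, the process $\mathbb E_mfI(X\le t)$ and its left-continuous version are regular. So is the Nelson-Aalen estimator $\hat\Lambda^c$, with linear term $\mathbb E_m\int_0^tdM^c/\pi$. Ties occur only within clusters, so $\log\hat G=-\hat\Lambda^c+O(1/m)$. Moreover,
$$\hat w(t)Y(t)=I(X\ge t)+I(X<t,\ T\le C,\ \epsilon=2)\,\hat G(t)/\hat G(X).$$
Every entry of $-m^{-1}\nabla l(\beta_0)$ and $m^{-1}\nabla^2l(\beta_0)$ is therefore the terminal value of a regular process. The deterministic parts are $0$ and $\Omega$. The linear term of the score is $m^{-1}\sum U_i$, as in Zhou et al (2012): holding the weights fixed gives the first integral in $U_i$, and linearizing $\hat G(t)/\hat G(X)$ gives the second. A union bound over entries gives, w.h.p.,
$$m^{-1/2}\Big|\nabla l(\beta_0)+\sum U_i\Big|\le C\sqrt d\,m^{-1/6}\log m,\qquad\|m^{-1}\nabla^2l(\beta_0)-\Omega\|\le Cd\sqrt{\log m/m}.$$

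By Theorem 1.1 of Zhai (2018), the normalized sum of $m$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $r$ is within $W_2$ distance $5r\sqrt d(1+\log m)/\sqrt m$ of the Gaussian law with the same covariance. Since $|U_i|\le C\sqrt d$, we can choose $\xi$ with $|m^{-1/2}\sum U_i-\xi|=O_p(d\log m/\sqrt m)$.

Finally, $\nabla^2l$ is a sum of weighted covariance matrices. Moving from $\beta_0$ to $\beta$ multiplies the normalized weights by factors between $\exp(\pm C\sqrt{d/m}\,|\theta|)$. The same bounds hold for the covariance matrices, because a variance is a minimum of second moments. Condition (A3) now gives the first claim, and integration gives the second. ∎

By Lemma 1 and convexity along rays, uniformly over all $\theta$,
$$l(\beta)-l(\beta_0)\ge|\theta|\{c\min(|\theta|,m^{1/6})-O_p(\sqrt d)\}.\tag{2}$$
Hence, w.h.p., $\tilde\beta$ and the minimizers of $\mathcal L_\lambda$ exist, and
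$$|\sqrt m(\tilde\beta-\beta_0)-\Omega^{-1}\xi|\le\eta:=m^{-1/50}.\tag{3}$$

**Lemma 2**

1. *Uniformly over $\lambda\le\lambda_m$, minimizers of $\mathcal L_\lambda$ have $|\theta|=O_p(\sqrt d)$.*
2. *For each fixed $C$, w.h.p. every minimizer with $\lambda\ge\lambda_m$ and $|\theta|\le C\sqrt d$ has $V=0$.*
3. *A minimizer $\beta^*$ of $\mathcal L_{\lambda_m}$ has support $B_1$ w.h.p., and $l(\beta^*)=l(\hat\beta^o)+o_p(1)$.*

*Proof.* The inequality $x_0^\gamma-x^\gamma\le x_0^{\gamma-1}|x_0-x|$ and (A4) give
$$\lambda\{\Pi(\beta_0)-\Pi(\beta)\}\le o_p(1)|\theta_{B_1}|\qquad(\lambda\le\lambda_m).\tag{4}$$
Together with (2), this proves part 1.

For part 2, suppose $x=|\beta_{B_2}|>0$. Setting $\beta_{B_2}$ to zero changes $l$ by $O_p(\sqrt{md})x$. It lowers $\Pi$ by at least $c\min(z,z^\gamma)$, where $z=x/\max_{j\in B_2}|\tilde\beta_j|^\nu$. Both $x$ and $\max_{B_2}|\tilde\beta_j|$ are $O_p(\sqrt{d/m})$. The two rates in (A4) make the decrease in $\lambda\Pi$ dominate, which is a contradiction.

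Parts 1 and 2 give the support in part 3. Strong convexity then gives
$$cm|\beta^*-\hat\beta^o|^2\le l(\beta^*)-l(\hat\beta^o)\le C\lambda_m|\beta^*-\hat\beta^o|,$$
so the middle term is $O_p(\lambda_m^2/m)$. ∎

### A.3 An amplification lemma

The next lemma says that if a sparse vector can have a substantial penalized gain, then a less sparse vector has a much larger one. Step 1 adapts the maximal-core argument for spread families (Alweiss et al, 2021). The use of Gaussian noise to produce nearly orthogonal near-maximizers comes from work on multiple valleys (Chatterjee, 2014; Ding et al, 2015).

Let $u\sim N(0,\Psi)$ and $y=\Sigma^{-1}u$. By (A2), both matrices have eigenvalues bounded away from zero and infinity. Let $\rho:[0,\infty)^{B_2}\to[0,\infty)$ be continuous, concave, subadditive and nondecreasing in each coordinate, with $\rho(0)=0$. Put
$$R(b,r)=\rho\big((|b_j|/|r_j|^\nu)_j\big),\qquad h(b;u,r)=u^Tb-\tfrac12b^T\Sigma b-R(b,r).$$
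Here $0/0=0$, and $R=\infty$ if $b_j\ne0=r_j$ for some $j$. Write $y_j^+=|y_j|+\eta$ and $y_j^-=\max(|y_j|-\eta,0)$.

**Lemma 3** *Given $\varepsilon,C_1>0$, there is $C_2$ such that the following holds for large $m$, uniformly in $\rho$ and $1\le s\le2d$. Put $\sigma=sL$. Let $\mathcal A$ be the event that $\max_{|S|\le s}|u_S|^2\le C_1\sigma$ and that some $b$ with $|b|_0\le s$ has $h(b;u,y^+)>\varepsilon\sigma$. If $P(\mathcal A)\ge L^{-2}$, then with probability at least $1-L^{-2}$ there is $b$ with*
$$h(b;u,y^-)\ge C_1\sigma,\qquad|b|^2+R(b,y^-)\le C_2\sigma .$$

*Proof.* On $\mathcal A$, choose a witness $b=b(u)$ measurably, for instance among rational vectors. Since $h>0$, we have $|b|^2+R(b,y^+)\le C\sigma$.

*Step 1: removing frequently used coordinates.* Round each non-zero $b_j$ to $0$ if $|b_j|\le1$, and otherwise to the nearest number $\pm(1+1/L)^k$, $k\ge0$. There are at most $CL^2$ possible values, and the total squared rounding error is $O(\sigma/L)$. The *labels* of $u$ are the pairs $(j,\text{rounded }b_j)$ with $b_j\ne0$.

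Start with $\mathcal E=\mathcal A$. Choose an inclusion-maximal set $\mathcal T$ of labels such that the cell
$$\mathcal F=\{u\in\mathcal E:\ u\text{ has all labels in }\mathcal T\}$$
has probability at least $e^{-|\mathcal T|\sqrt L}P(\mathcal E)$. Remove $\mathcal F$ from $\mathcal E$, and repeat while $P(\mathcal E)\ge P(\mathcal A)/2$. Each cell has probability at least $e^{-s\sqrt L}L^{-2}/2$, so the procedure stops. By maximality, each coordinate $j$ not occurring in $\mathcal T$ satisfies
$$P(b_j\ne0\mid\mathcal F)\le\zeta:=CL^2e^{-\sqrt L}.$$

On $\mathcal F$, let $v$ be the fixed vector encoded by $\mathcal T$, and let $x$ be $b$ with the coordinates of $\mathcal T$ set to zero. The Gaussian tail bound gives
$$E(|u^Tv|\mid\mathcal F)\le C|v|\{\log(2/P(\mathcal F))\}^{1/2}=o(\sigma).$$
Cauchy-Schwarz gives $\sum_jE(|x_j|\mid\mathcal F)^2\le C\zeta\sigma$, and hence $E(|v^T\Sigma x|\mid\mathcal F)=o(\sigma)$. Since $R(x,y^+)\le R(b,y^+)$,
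$$h(b;u,y^+)-h(x;u,y^+)\le|u^Tv|+|v^T\Sigma x|+o(\sigma).$$
By Markov's inequality, $h(x;u,y^+)\ge\varepsilon\sigma/2$ on a subset $\mathcal A_1$ of the union of the cells with $P(\mathcal A_1)\ge L^{-2}/4$. Set $x=0$ outside $\mathcal A_1$. Then $P(x_j\ne0)\le\zeta$ for every $j$.

*Step 2: adding noise while preserving the adaptive weights.* Fix a small $\delta>0$. Constants $C$ below do not depend on $\delta$. For $t_k=\delta^{3k}$, $1\le k\le\lceil1/\delta\rceil$, the intervals $I_k=(\delta t_k,t_k/\delta^2]$ are disjoint. For each $u$, some $k$ therefore has $\sum_{j:|y_j|\in I_k}x_j^2\le\delta|x|^2$. Choose one $k$ that works on a set $\mathcal A_2\subset\mathcal A_1$ of probability at least $c_\delta L^{-2}$, and write $t=t_k$.

Let $u'=\sqrt{1-t^2}\,u+t\bar u$, where $\bar u$ is an independent copy of $u$, and let $y'=\Sigma^{-1}u'$. Obtain $x'$ from $x$ by keeping only the coordinates with
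$$|y_j'|\ge\max\{(1-\delta)y_j^+,\ \delta t\}.$$
Given $u$, a coordinate with $|y_j|\notin I_k$ is lost with probability at most $C\delta$. If $|y_j|\le\delta t$, loss requires $|y_j'|\le2\delta t$. If $|y_j|>t/\delta^2$, it requires $|(\Sigma^{-1}\bar u)_j|\ge1/(4\delta)$.

For $u\in\mathcal A_2$ and $S$ the support of $x$, both $|x-x'|^2$ and $|(u'-u)_S|^2$ thus have conditional mean at most $C\delta\sigma$. Also $R(x',y')\le(1-\delta)^{-\nu}R(x,y^+)$ by concavity. Markov's inequality gives an event $\mathcal S$ of probability at least $c_\delta L^{-2}/2$ on which
$$h(x';u',y')\ge(\varepsilon/2-C\sqrt\delta)\sigma .\tag{5}$$

Nelson's (1973) hypercontractive inequality states that $\|E\{f(u)\mid u'\}\|_2\le\|f\|_{2-t^2}$. By Hölder's inequality, the square of the right side is at most $\zeta^{t^2/2}Ef^2$ when $P(f\ne0)\le\zeta$. Therefore
$$E\sum_j\Big\{\frac{E(|x_j|\mid u')^2}{\sigma}+\frac{E(x_j^2\mid u')^2}{\sigma^2}\Big\}\le C\zeta^{t^2/2},$$
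which is smaller than every power of $1/L$.

Let $\mathcal A_3$ be the set of $u'$ at which this sum is at most $L^{-10}$ and $P(\mathcal S\mid u')\ge L^{-3}$. For large $m$, $P(\mathcal A_3)\ge L^{-3}$. For $u'\in\mathcal A_3$, write $E'$ for expectation given $u'$ and $\mathcal S$. Since $|x_j'|\le|x_j|$,
$$\sum_j(E'|x_j'|)^2\le L^{-4}\sigma,\qquad\max_jE'x_j'^2\le L^{-2}\sigma .\tag{6}$$

*Step 3: passing to a typical point and summing.* A standard Gaussian vector is farther than $r$ from a set $\mathcal B$ with probability at most $e^{-r^2/4}/P(\mathcal B)$ (Maurey, 1991). Hence, with probability at least $1-L^{-2}$, a point $u^*\sim N(0,\Psi)$ is within $C\sqrt{\log L}$ of some $u'\in\mathcal A_3$. Fix such a pair and put $y^*=\Sigma^{-1}u^*$.

At most $C_\delta\log L$ coordinates have $|y_j^*-y_j'|>\delta^2t/2$. Delete them from $x'$ to obtain $x''$. By (6), $E'|x'-x''|^2=o(\sigma)$. On the support of $x''$ we have $y_j^{*-}\ge(1-\delta)|y_j'|$, and $|(u^*-u')^Tx''|=o(\sigma)$. Taking $\delta$ small, (5) yields
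$$E'h(x'';u^*,y^{*-})\ge\varepsilon\sigma/4,\qquad|x''|^2+R(x'',y^{*-})\le C\sigma .$$
Let $b$ be the sum of $N=\lceil8C_1/\varepsilon\rceil$ independent copies of $x''$ under this conditional law. Subadditivity and (6) give
$$E'h(b;u^*,y^{*-})\ge N\varepsilon\sigma/4-CN^2L^{-4}\sigma\ge C_1\sigma .$$
Some realization has at least this value, and every realization has $|b|^2+R(b,y^{*-})\le CN^2\sigma$. ∎

### A.4 Proof of Proposition 1

*Reduction to a Gaussian problem.* Write $\theta=(\theta_1,b)$ according to $(B_1,B_2)$. Put $u=J\xi$, $W(b)=u^Tb-b^T\Sigma b/2$ and $\tilde y=\sqrt m\,\tilde\beta_{B_2}$. Since $(\Omega^{-1}\xi)_{B_2}=\Sigma^{-1}u=y$, (3) gives $y_j^-\le|\tilde y_j|\le y_j^+$.

With $a_k=\sum_{j\in A_k\cap B_1}|\beta_{j0}|^{1-\nu}$, define
$$\rho(x)=\sum_kc_k\Big\{\Big(a_k+m^{(\nu-1)/2}\sum_{j\in A_k\cap B_2}x_j\Big)^\gamma-a_k^\gamma\Big\}.$$
This function satisfies the requirements of Section A.3 and is positive off the origin. Because $(z+x)^\gamma-z^\gamma$ is nonincreasing in $z$,
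$$\rho(tx)\le t^\gamma\rho(x),\qquad0\le t\le1.\tag{7}$$
Write $R(b)=R(b,\tilde y)$ and $h_\lambda(b)=W(b)-\lambda R(b)$.

Multiplying $a_k$ by $1+o(1)$ multiplies the $k$th summand of $\rho$ by $1+o(1)$. Uniformly for $|\theta|\le m^{1/6}$ and $\lambda\le\lambda_m$, it follows that
$$\lambda\{\Pi(\beta)-\Pi(\beta_0)\}=\{1+o_p(1)\}\lambda R(b)+o_p(1)|\theta_1|.$$
Put $v=\theta_1-\Omega_{11}^{-1}(\xi_{B_1}-\Omega_{12}b)$. Integrate Lemma 1 and complete the square. Since $\xi_{B_1}=O_p(1)$,
$$\mathcal L_\lambda(\beta)-\mathcal L_\lambda(\beta_0)=\tfrac12v^T\Omega_{11}v-h_\lambda(b)+o_p(1)\{L+|v|^2+|b|^2+\lambda R(b)\}.\tag{8}$$

For each $S\subset B_2$, the variable $u_S^T\Sigma_{SS}^{-1}u_S$ is stochastically at most $D_m\chi^2_{|S|}$. Use $P(\chi_s>\sqrt s+\sqrt{2x})\le e^{-x}$ with $x=s\log(ed/s)+s\sqrt L$. A union bound shows that, w.h.p., for all nonempty $S$,
$$u_S^T\Sigma_{SS}^{-1}u_S\le|S|\{2D_m\log(d/|S|)+C\sqrt L\}.\tag{9}$$

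Take any minimizer with $\lambda\le\lambda_m$. Let $\hat b$ be its $B_2$ part in local coordinates, with support $S$ of size $V\ge1$. All estimates below are uniform over these minimizers. Lemma 2 allows us to apply (8). Comparison with $v=0$, $b=0$, together with (9), gives $|\hat b|^2+\lambda R(\hat b)\le CVL$. Comparison with $v=0$ and a general $b$ then gives, for each fixed $C'$,
$$h_\lambda(b)\le h_\lambda(\hat b)+o_p(VL)\quad\text{whenever }|b|^2+\lambda R(b)\le C'VL.\tag{10}$$
These comparison points lie in the range of (8), since $dL=o(m^{1/3})$. Using (8) with zero penalty also gives
$$l(\beta_0)-l(\beta)\le W(\hat b)+o_p(VL).\tag{11}$$

*The penalized gain is negligible.* We claim that
$$h_\lambda(\hat b)=o_p(VL).\tag{12}$$
The lower bound is (10) with $b=0$. For the upper bound, fix $\varepsilon>0$. By (9), we may choose $C_1$ so that, w.h.p., for all $s$, $\max_{|S|\le s}|u_S|^2\le C_1sL$ and $\max_{|b|_0\le s}W(b)\le(C_1-2)sL$.

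Let $\mathcal A(s,\lambda)$ be the event of Lemma 3 for the function $\lambda\rho$. It decreases to the empty set as $\lambda\to\infty$, and it equals $\bigcup_{\lambda'>\lambda}\mathcal A(s,\lambda')$. Hence
$$\lambda(s)=\sup\{\lambda\ge0:P(\mathcal A(s,\lambda))\ge L^{-2}\},$$
with $\sup\emptyset=0$, is finite and satisfies $P(\mathcal A(s,\lambda(s)))\le L^{-2}$. If $\lambda(s)>0$, apply Lemma 3 at $(1-1/L)\lambda(s)$.

There are $O(L)$ powers of two $s\le2d$. So, w.h.p., the following statements hold for all of them:

- If $\lambda\ge\lambda(s)$, then $h_\lambda(b)\le\varepsilon sL$ for all $b$ with $|b|_0\le s$.
- If $\lambda<\lambda(s)$, then some $b$ has $h_\lambda(b)\ge(C_1-1)sL$ and $|b|^2+\lambda R(b)\le2C_2sL$.

Choose $s$ with $s/2<V\le s$. The second case contradicts (10), because $h_\lambda(\hat b)\le(C_1-2)sL$. Thus $h_\lambda(\hat b)\le2\varepsilon VL$, which proves (12).

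*Shrinkage.* Put
$$A=\frac{u^T\hat b}{VL},\qquad Q=\frac{\hat b^T\Sigma\hat b}{VL},\qquad\chi=\frac{u_S^T\Sigma_{SS}^{-1}u_S}{VL}.$$
These quantities are bounded w.h.p., and $A\le\sqrt{Q\chi}$. Apply (10) to $t\hat b$, and use (7) and (12). Uniformly in $t\in[0,1]$,
$$f(t):=tA-t^2Q/2-t^\gamma(A-Q/2)\le o_p(1).$$
Since $f(1)=0$ and $f''$ is bounded on $[1/2,1]$, we obtain
$$f'(1)=(1-\gamma)A-(1-\gamma/2)Q\ge-o_p(1).$$
Thus $Q\le aA+o_p(1)$, with $a$ as in Remark 1, and so $\sqrt Q\le a\sqrt\chi+o_p(1)$. The function $r\mapsto r\sqrt\chi-r^2/2$ increases on $[0,\sqrt\chi]$. Therefore
$$W(\hat b)/(VL)=A-Q/2\le(a-a^2/2)\chi+o_p(1)=\alpha_\gamma\chi/2+o_p(1).$$
Combining this with (9) and (11) proves the proposition. ∎

### A.5 Proof of Theorem 1

Comparison with $\beta^*$ from Lemma 2 gives $l(\hat\beta)\le l(\beta_0)+O_p(\log m)$. By (2), $\hat\beta$ is consistent, so its support contains $B_1$ w.h.p. The same comparison now reads
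$$l(\hat\beta)+\kappa_mV(\hat\beta)\le l(\hat\beta^o)+o_p(1)\le l(\beta_0)+o_p(1).\tag{13}$$
Another use of (2) gives $|\hat\theta|=O_p(\sqrt d)$. By Lemma 2, w.h.p. either $V=V(\hat\beta)=0$ or the tuning parameter of $\hat\beta$ is below $\lambda_m$. In the latter case, if $V\ge1$, Proposition 1 and (13) give
$$\alpha D_mL\le\alpha_\gamma D_m\log(d/V)+2\varepsilon L .$$
Since $D_m$ is bounded away from zero and $\varepsilon$ is arbitrary, part 2 follows.

If $\alpha>\alpha_\gamma$, the last inequality is impossible for small $\varepsilon$, so $V=0$ w.h.p. Then (13) and strong convexity give $m|\hat\beta-\hat\beta^o|^2=o_p(1)$. ∎

### A.6 Proof of Theorem 2

Theorem 1 gives the upper bound on $V(\hat\beta)$. For the lower bound we construct a point of the path with a small criterion value.

For each new group, put
$$z_k=\frac{\xi_{A_k}}{\sqrt{2D\omega L}},\qquad x_k=\sqrt{\frac{\omega m}{2DL}}\,\beta_{A_k},\qquad\tilde z_k=\sqrt{\frac{\omega m}{2DL}}\,\tilde\beta_{A_k}.$$
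The coordinates of the $z_k$ are independent $N(0,1/(2L))$. We work on the event, of probability tending to one, where Lemma 1 applies, $\max_k|z_k|\le2$ and $\max_k|\tilde z_k-z_k|=o(1)$. For fixed $r\in(0,1)$, Gaussian tails and binomial concentration give
$$\#\{k:|z_k|>r\}=d^{1-r^2+o_p(1)},\qquad\#\{k:\max_j|z_{kj}|>r\}=d^{1-r^2+o_p(1)}.\tag{14}$$

Fix $t>0$ with $\alpha/\alpha_\gamma<t^2<1$, and set
$$\mu=\max_{r>0}\frac{tr-r^2/2}{(r/t^\nu)^\gamma}.$$
The maximum is attained only at $r=at$. Choose $\lambda$ so that the penalty of a new group equals $2DL\mu(\sum_j|x_{kj}|/|\tilde z_{kj}|^\nu)^\gamma$. This $\lambda$ has order $m^\iota L^{1-\iota}$ with $\iota=\gamma(1-\nu)/2$, so $\lambda\le\lambda_m$ for large $m$.

Let $\beta_\lambda$ minimize $\mathcal L_\lambda$, with blocks $\hat x_k$. By Lemmas 1 and 2 and the block form of $\Omega$, each $\hat x_k$ maximizes
$$H_k(x)-\mu\Big(\sum_j|x_j|/|\tilde z_{kj}|^\nu\Big)^\gamma,\qquad H_k(0)=0,\quad\nabla H_k(x)=z_k-x+o(1).$$
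The error is uniform in $k$ over the range of Lemma 1. Comparison with $x=0$ shows that non-zero $\hat x_k$ have norms bounded above and away from zero. We need two further facts.

(i) *For fixed $\delta>0$ and large $m$, every group with $\max_j|z_{kj}|>t+\delta/2$ is selected.* Indeed, using only that coordinate, with $x_j=az_{kj}$, gives the positive value
$$(a-a^2/2)z_{kj}^2\{1-(t/|z_{kj}|)^{2-\gamma+\gamma\nu}\}+o(1).$$

(ii) *Given $\varepsilon>0$, for small $\delta$ and large $m$, every selected group with $|z_k|\le t+\delta$ has exactly one non-zero coordinate, and $z_k^T\hat x_k-|\hat x_k|^2/2\ge\alpha_\gamma t^2/2-\varepsilon$.* Otherwise take counterexamples with $\delta\to0$ and $m\to\infty$, and pass to limits $z_k\to z$ and $\hat x_k\to x\ne0$. Comparison with zero gives
$$t|x|-\frac{|x|^2}2\ge z^Tx-\frac{|x|^2}2\ge\mu\Big(\frac{\sum_j|x_j|}{t^\nu}\Big)^\gamma\ge\mu\Big(\frac{|x|}{t^\nu}\Big)^\gamma\ge t|x|-\frac{|x|^2}2 .$$
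Equality holds throughout. Hence $|z|=t$ and $x=az$ lies on a coordinate axis, so the gain tends to $\alpha_\gamma t^2/2$. For each other coordinate, $\tilde z_{kj}\to0$. Setting it to zero lowers the penalty by at least $c|\hat x_{kj}|/|\tilde z_{kj}|^\nu$, because the inner sum is bounded, and changes $H_k$ by $O(|\hat x_{kj}|)$. That coordinate is therefore eventually zero. This contradicts the choice of counterexamples and proves (ii).

Let $N$ be the number of selected new groups, and take $\delta<1-t$. By (i) and (14), $N\ge d^{1-(t+\delta/2)^2+o_p(1)}$, and only $o_p(N)$ selected groups have $|z_k|>t+\delta$. The finitely many coordinates of $\theta$ outside the new groups are $O_p(1)$. This follows by setting them to zero and using Lemma 1 and (4).

Lemma 1 and (ii) now give, for small $\varepsilon$ and w.h.p.,
$$\mathrm{IC}(\beta_\lambda)-l(\beta_0)\le NDL\{\alpha-\alpha_\gamma t^2+2\varepsilon+o_p(1)\}\le-cNL .$$
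On the other hand, $\max_j|\xi_j|\le C\sqrt L$ w.h.p. With $V=V(\hat\beta)$, Lemma 1 gives
$$l(\beta_0)-l(\hat\beta)\le C\sqrt{(V+1)L}\,|\hat\theta|-c|\hat\theta|^2\le C'(V+1)L.\tag{15}$$
Since $\mathrm{IC}(\hat\beta)\le\mathrm{IC}(\beta_\lambda)+o_p(1)$, we obtain $V\ge cN$. Letting $\delta\downarrow0$ and $t^2\downarrow\alpha/\alpha_\gamma$ proves the first assertion.

By (13), the left side of (15) is at least $cVL$. Its first inequality then forces $cVL\le|\hat\theta|^2\le CVL$, which proves the second assertion. ∎

### A.7 Proofs of the corollaries

*Corollary 1.* On $[0,\tau]$, the risk-set sums at $\beta_0$ lie between $cm$ and $Cm$ w.h.p. Hence $\kappa_m:=2l(\beta_0)/n=2p_m\log m+O_p(1)$. Expanding $(1-|\beta|_0/n)^{-2}$ gives
$$n\,\mathrm{GCV}(\beta)=\mathrm{IC}(\beta)+o_p(1)$$
uniformly over $|l(\beta)-l(\beta_0)|\le m^{1/3}$. By (2), w.h.p. no $\beta$ lies below this range. Above it, both criteria are at least $l(\beta)$ and so exceed their values at $\beta^*$.

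A GCV minimizer therefore minimizes (1) up to $o_p(1)$. Apply Theorems 1 and 2, noting that $\kappa_m/(D_mL)\to_p2p/(D\vartheta)$. For BIC the limit is $1/(2D\vartheta)$. Both limits are infinite if $\vartheta=0$. ∎

*Corollary 2.* We first show that $D_m\le n_0$. Fix a vector $v$, and write one member's contribution to $v^TU_i$ as $I_1+I_2$, corresponding to the two integrals. Put $f=v^Tq/\pi$ and
$$I_0=\int_0^\tau v^T(Z-e)I(C\ge t)\,dM(t).$$
Then $\mathbb EI_0^2=v^T\Omega v$, and $I_1$ is the conditional expectation of $I_0$ given that member's observed data. Also,
$$E\{I(C\ge t)I_2\mid T,\epsilon,Z\}=-G(t)\int_0^{t\wedge T}f\,d\Lambda^c,$$
and, since $M$ has conditional mean zero given $Z$,
$$q(x)=\mathbb E\Big[I(T\ge x)\int_x^\tau(Z-e)G\,dM\Big].$$
Fubini's theorem gives
$$\mathbb EI_1I_2=\mathbb EI_0I_2=-\int_0^\tau f^2\pi\,d\Lambda^c=-\mathbb EI_2^2 .$$
Thus $\mathbb E(I_1+I_2)^2\le\mathbb EI_1^2\le v^T\Omega v$. Cauchy-Schwarz within a cluster yields $v^T\Gamma v\le n_0v^T\Omega v$, so $D_m\le n_0$.

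Equality is attained for every $p\in(0,1)$. Take one binary covariate with a non-zero coefficient and no censoring before $\tau$, and choose $\Lambda_{10}(\tau)$ to give event probability $p$. Let each cluster consist of $n_0$ identical members, and add cluster-level noise. Then $E\tilde M_{11}^2=p$, so $D=n_0^2p/(n_0p)=n_0$.

Finally, $\alpha_{1/2}=8/9$, and (A3) gives $L\le\frac14\log m$ for large $m$. Theorem 1 therefore applies to GCV when $8p/n_0>8/9$, and to BIC when $2/n_0>8/9$. When the corresponding inequality is strictly reversed, the example has $\vartheta_c<1/4$. Corollary 1 with $\vartheta\in(\vartheta_c,1/4)$ then gives the failure. ∎
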